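\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\Lo}{\mathcal{L}}

\begin{document}

\title{\Large\bf A Short Proof of the Optimal Rate for Rank Aggregation with Private Pairwise Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise rankings are often privatized by randomized response before they are aggregated. Xu, Sun and Cheng proposed to debias and reweight such rankings, and their main theorem bounds the entrywise error of the resulting estimator by $O(\sqrt{\log m/(mLpB(\bm\epsilon))})$. In this paper, we give a short proof of this bound under the same model assumptions and the same sample size condition. The tools are Jensen's inequality, Chernoff bounds, symmetrization and contraction. We use no Hessian, matrix concentration, chaining, preliminary $\ell_2$ bound or gradient descent. For the Bradley--Terry--Luce model, we obtain the original statement for the global minimizer. For a general comparison model, we show by example that a global minimizer need not exist. We prove the bound for the minimizer over a fixed neighborhood of the truth, which is the estimator that the original proof analyzes, and show that this minimizer is global when $LpB(\bm\epsilon)\ge C\log m$. We also include a short proof of the minimax lower bound.
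\end{abstract}

\section{Introduction}

Surveys and recommender systems often learn an ordering of items by asking users to compare two items at a time. The answers can be sensitive, so a platform may flip each of them at random before release \citep{warner}, with a probability chosen by the user. The statistical question is how accurately each item's score can still be estimated.

\citet{xsc} studied this question for $m$ items and $L$ users, where each comparison is observed with probability $p$ and user $l$ has privacy level $\epsilon_l$. They insert debiased and reweighted answers into a regularized log-likelihood. Their main result (Theorem 2, with Theorem 1 as the logistic case) is that the $\ell_\infty$ error and the normalized $\ell_2$ error are $O(r)$ with probability $1-O(m^{-3})$ whenever $r=o(1)$. Here
\begin{equation}\label{eq:rate}
r=\sqrt{\frac{\log m}{N}},\qquad N=mLpB(\bm\epsilon),\qquad
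B(\bm\epsilon)=\frac1L\sum_{l=1}^L\Big(\frac{e^{\epsilon_l}-1}{e^{\epsilon_l}+1}\Big)^2 .
\end{equation}
Their proof has three stages. An induction along leave-one-out gradient descent sequences, supported by matrix Bernstein bounds, localizes the estimator. Chaining and a concentration inequality for empirical processes then bound its $\ell_2$ error. Finally, an expansion of the score equations gives the $\ell_\infty$ bound.

Our paper makes two contributions.
\begin{itemize}
\item[1] We replace these stages by one estimate: the comparisons involving a single item cannot be overfitted. We prove it by planting stronger versions of these comparisons among the other pairs, where they are hard to locate. The argument compares optimal \emph{values} and never the positions of two optimizers, so it needs no curvature of the empirical objective.
\item[2] We settle what the estimator must mean. Debiasing creates negative weights, and the objective can be unbounded below under the stated assumptions (Example~\ref{ex}). The general theorem therefore cannot hold for a global minimizer. The proof in \citet{xsc} treats the minimizer near the truth, and we prove the theorem for that minimizer with no added assumption.
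\end{itemize}

\subsection{Related Work}

Two lines of work are relevant, one for the result and one for the method.

\noindent\textbf{Entrywise Bounds for Pairwise Rankings.}
Examining the score equations at the extreme coordinates of the error goes back to \citet{sy}. \citet{cfmw} and \citet{cgz} obtained sharp rates on sparse random graphs by leaving out one item and tracking gradient descent. \citet{xg} compare the full and leave-one-out estimators directly, under central privacy. We borrow both the use of extreme coordinates and the idea of leaving out an item. The level-set and electrical arguments of \citet{hxc}, \citet{ym} and \citet{hlx} cover much more general graphs, but lose logarithmic factors in the rate or in the sample size condition. All of these likelihood analyses concern convex objectives. That debiasing can destroy convexity is known from \citet{lw} and \citet{ndrt}.

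\noindent\textbf{Comparison and Planting Arguments.}
Symmetrization and contraction are classical \citep{lt}, and contraction with an additive offset appears in \citet{mz}. Comparing the addition of a vertex with a small perturbation of the remaining edges is in the spirit of the cavity method \citep{ass}. Studying a planted object through its posterior law is also a familiar device \citep{ac}. We are not aware of an earlier use of this combination for entrywise estimation bounds.

\subsection{Paper Organization}

Section~\ref{sec:pre} describes the model and the objective. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:tools} states the four lemmas behind them. All proofs are in the supplementary materials.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $u_+=\max\{u,0\}$ and $\osc(\bde)=\max_j\delta_j-\min_j\delta_j$. The vectors $\bm e_j$ form the standard basis. The letter $\sigma$, with any indices, denotes independent uniform signs. Positive constants $c,C$ may change from line to line. They depend only on the quantities $F$, $\kappa$ and $C_0$ introduced below.

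\section{Preliminaries on Private Pairwise Rankings}\label{sec:pre}

Let $m\ge2$ and $\kappa>0$. The true parameter $\bth^\star$ lies in $\bm\Theta=\{\bth\in\mathbb R^m:\bm 1^T\bth=0,\ \osc(\bth)\le\kappa\}$. Let $F$ be a distribution function with derivative $f$ and $F(-u)=1-F(u)$. For $j<k$, user $l$ has an answer $y_{jk}^{(l)}\sim\mathrm{Bern}(F(\theta_j^\star-\theta_k^\star))$, which is observed when $a_{jk}^{(l)}\sim\mathrm{Bern}(p)$ equals one. The answer is flipped with probability $1/(e^{\epsilon_l}+1)$, giving $\widetilde y_{jk}^{(l)}$. All answers, observation indicators and flips are independent.

Put $t_l=(e^{\epsilon_l}-1)/(e^{\epsilon_l}+1)$ and $G=\sum_lt_l^2=LB(\bm\epsilon)$, so that $N=mpG$. The mechanism of \citet{xsc} releases
\[
z_{jk}^{(l)}=w_l\,\frac{(e^{\epsilon_l}+1)\widetilde y_{jk}^{(l)}-1}{e^{\epsilon_l}-1},\qquad w_l=\frac{t_l^2}{G},
\]
and their objective is
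\[
\Lo_\lambda(\bth)=-\sum_{l}\sum_{j<k}a_{jk}^{(l)}\Big\{z_{jk}^{(l)}\log F(\theta_j-\theta_k)+(w_l-z_{jk}^{(l)})\log F(\theta_k-\theta_j)\Big\}+\lambda\|\bth\|_2^2 .
\]
As in their paper, we take $0<\lambda\le C_0\log m/G$ for a constant $C_0$.

\section{Differentially Private Rank Aggregation}\label{sec:main}

In this section, we state the error bounds, first for the logistic link and then for a general link.

\subsection{BTL Model}

The Bradley--Terry--Luce (BTL) model has $F(u)=1/(1+e^{-u})$.

\begin{theorem}\label{thm:btl}
Under the BTL model, suppose that $r\le c$. With probability at least $1-4m^{-3}$, the unique minimizer $\widehat\bth$ of $\Lo_\lambda$ over $\mathbb R^m$ satisfies
\[
m^{-1/2}\|\widehat\bth-\bth^\star\|_2\le\|\widehat\bth-\bth^\star\|_\infty\le Cr .
\]
\end{theorem}

Theorem~\ref{thm:btl} contains Theorem 1 of \citet{xsc}. It places no separate condition on $p$, $L$ or the privacy levels.

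\subsection{General Pairwise Comparison Model}

We use the two assumptions of \citet{xsc}. They hold for the logistic, normal and Laplace distribution functions.

\begin{assumption}[Log-concavity]\label{a1}
The function $\log F$ is concave.
\end{assumption}

\begin{assumption}[Boundedness]\label{a2}
On every compact interval, $F$ and $f$ have positive lower bounds.
\end{assumption}

These assumptions do not ensure that $\Lo_\lambda$ has a global minimizer.

\begin{Example}\label{ex}
Let $F(u)=\frac12\exp(1-e^{-u})$ for $u\le0$, and extend it by symmetry. Then $f(u)=\frac12\exp(1+|u|-e^{|u|})$. The ratio $f/F$ equals $e^{-u}$ for $u\le0$ and also decreases for $u\ge0$, so both assumptions hold.

Take $\bth^\star=\bm 0$, $p=1$, $\epsilon_l=\log3$ and $1\le L\le\log_2m$. Then $r\to0$ as $m\to\infty$. The reports are fair coins, so with probability at least $1-e^{-(m-1)/2}$ some pair $j<k$ has $\widetilde y_{jk}^{(l)}=1$ for all $l$. For this pair, $\sum_l(w_l-z_{jk}^{(l)})=-1/2$. At $\bth=u(\bm e_j-\bm e_k)$ with $u\to\infty$, the pair contributes $-\frac12e^{2u}+O(1)$ to $\Lo_\lambda$, while all other terms are $O(e^u)$. Hence $\inf\Lo_\lambda=-\infty$ for every $\lambda$.
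\end{Example}

Some localization is therefore necessary. The proof in \citet{xsc} starts gradient descent near $\bth^\star$ and then analyzes the minimizer over a set of the form
\[
\mathcal C(q)=\{\bth:\bm 1^T\bth=0,\ \|\bth-\bth^\star\|_\infty\le q\}.
\]
We state the result for this minimizer.

\begin{theorem}\label{thm:gen}
Under Assumptions \ref{a1} and \ref{a2}, there are constants $q_0,C_\star>0$ with the following property. If $C_\star r<q_0$, then with probability at least $1-4m^{-3}$:
\begin{itemize}
\item[(a)] Every minimizer $\widehat\bth$ of $\Lo_\lambda$ over $\mathcal C(q_0)$ is a local minimizer on $\mathbb R^m$ and satisfies
\[
m^{-1/2}\|\widehat\bth-\bth^\star\|_2\le\|\widehat\bth-\bth^\star\|_\infty\le C_\star\sqrt{\frac{\log m}{mLpB(\bm\epsilon)}} .
\]
\item[(b)] If $F$ is logistic, or if $LpB(\bm\epsilon)\ge C_\star\log m$, then $\widehat\bth$ is the unique global minimizer.
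\end{itemize}
\end{theorem}

By part (a), every set between $\mathcal C(C_\star r)$ and $\mathcal C(q_0)$ has the same minimizers. Such a set can be computed from the data, as we show after the proof. Example~\ref{ex} allows $LpB(\bm\epsilon)=\lfloor\log_2m\rfloor/4$, so the order $\log m$ in part (b) cannot be lowered for general $F$. Below that threshold we make no claim of global optimality for non-logistic links, including the normal and Laplace links.

For completeness, we also prove the lower bound of \citet[Theorem 3]{xsc}.

\begin{theorem}\label{thm:low}
Under Assumptions \ref{a1} and \ref{a2}, if $N\ge1$, every estimator $\widehat\bth$ based on the released data satisfies
\[
\sup_{\bth^\star\in\bm\Theta}\E\|\widehat\bth-\bth^\star\|_\infty\ge\sup_{\bth^\star\in\bm\Theta}\E\big[m^{-1/2}\|\widehat\bth-\bth^\star\|_2\big]\ge cN^{-1/2}.
\]
\end{theorem}

Thus the rate is optimal up to $\sqrt{\log m}$. A lower bound on $N$ is needed here because $\bm\Theta$ is bounded.

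\section{Reduction to a Single Item}\label{sec:tools}

In this section, we rewrite the objective and state the lemmas used for Theorem~\ref{thm:gen}.

\subsection{Signal and Noise}

Let $s_{jk}^{(l)}=2\widetilde y_{jk}^{(l)}-1=-s_{kj}^{(l)}$ and $a_{kj}^{(l)}=a_{jk}^{(l)}$. Write $\theta_{jk}^\star=\theta_j^\star-\theta_k^\star$ and $\phi=\log\{F/(1-F)\}$. Define
\begin{align*}
X_{jk}&=\tfrac12\sum_la_{jk}^{(l)}t_l\big(s_{jk}^{(l)}-\E s_{jk}^{(l)}\big),&
\phi_{jk}(u)&=\phi(\theta_{jk}^\star+u)-\phi(\theta_{jk}^\star),\\
V_{jk}&=\sum_la_{jk}^{(l)}t_l^2,&
K_{jk}(u)&=\mathrm{KL}\big(F(\theta_{jk}^\star)\,\|\,F(\theta_{jk}^\star+u)\big),
\end{align*}
where KL is the divergence between Bernoulli laws. Then $\E X_{jk}=0$ and $\E V_{jk}=N/m$. For a pair $e=(j,k)$, abbreviate $\phi_e(\bde)=\phi_{jk}(\delta_j-\delta_k)$ and $K_e(\bde)=K_{jk}(\delta_j-\delta_k)$.

We have $2Gz_{jk}^{(l)}=t_l^2+t_ls_{jk}^{(l)}$ and $\E s_{jk}^{(l)}=t_l(2F(\theta_{jk}^\star)-1)$. Hence $-G\Lo_\lambda(\bth^\star+\bde)$ equals, up to a term free of $\bde$,
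\begin{equation}\label{eq:H}
H(\bde)=\sum_eh_e(\bde)-G\lambda\|\bth^\star+\bde\|_2^2,\qquad h_e=X_e\phi_e-V_eK_e .
\end{equation}
The sum is over unordered pairs. The functions $h_e$ are independent and do not depend on the orientation of $e$.

\begin{lemma}\label{lem:reg}
On $[-1,1]$, the derivatives $\phi_{jk}'$ and $K_{jk}'$ are $C$-Lipschitz, and
\[
c\le\phi_{jk}'(u)\le C,\qquad cu^2\le uK_{jk}'(u)\le Cu^2,\qquad 0\le K_{jk}(u)\le Cu^2 .
\]
\end{lemma}

\subsection{Comparison of Random Functions}

Fix a radius $b\in[0,1]$ and a confidence parameter $x\in[\log m,N]$, and set
\[
\Omega_b=\{\bde:\bm 1^T\bde=0,\ \osc(\bde)\le b\},\qquad \tau=\sqrt{Nx}+Nb^2 .
\]
Note that $\|\bde\|_\infty\le b$ on $\Omega_b$. Suprema and maxima of functions of $\bde$ are taken over $\Omega_b$. All our random functions take finitely many values, so there is no issue of measurability.

\begin{definition}
For random functions on $\Omega_b$, write $U\preceq W$ if
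\[
\E\{\sup(\psi+U)\}_+\le\E\{\sup(\psi+W)\}_+
\]
for every bounded deterministic function $\psi$. Random variables are treated as constant functions. A random variable $Z$ is \emph{small} if $\E(Z-C\tau)_+\le C\tau e^{-4x}$.
\end{definition}

By Markov's inequality, a small variable is at most $C\tau$ with probability at least $1-e^{-4x}$. By convexity, a nonnegative combination of uniformly small variables with bounded total weight is small. If $Z\preceq Z'$ and $Z'$ is small, then $Z$ is small.

\begin{lemma}\label{lem:rules}
The following rules hold.
\begin{itemize}
\item[(J)] Jensen: $\E[W\mid\mathcal G]\preceq W$ for every $\sigma$-field $\mathcal G$.
\item[(S)] Symmetrization: $\sum_e(Y_e-\E Y_e)\preceq2\sum_e\sigma_eY_e$ for independent random functions $Y_e$.
\item[(C)] Contraction: $\sum_e\sigma_eu_e\preceq\sum_e\sigma_ev_e$ for deterministic functions that satisfy $|u_e(\bde)|\le|v_e(\bde)|$ and $|u_e(\bde)-u_e(\bde')|\le|v_e(\bde)-v_e(\bde')|$ for all $\bde,\bde'$.
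\end{itemize}
\end{lemma}

We often apply these rules conditionally, absorbing the terms held fixed into $\psi$. Let $\zeta$ denote a variable with the law of $\sum_la_{12}^{(l)}t_l\sigma_l$.

\begin{lemma}\label{lem:sums}
Let $\beta=\sqrt{x/N}$. If $\E e^{\beta Z}\le e^{Cx}$, then $Z$ is small. Each $Y\in\{X_e,\ V_e-N/m,\ \zeta\}$ satisfies $\E e^{uY}\le e^{u^2N/m}$ for $|u|\le1$. Consequently, $|\sum_ec_eY_e|$ and $b^2\sum_eV_e$ are small whenever the sums have at most $Cm$ independent terms of these types and the $c_e$ are deterministic with $|c_e|\le C$.
\end{lemma}

The preceding lemmas are routine, and the next one is the main step. For an item $i$, put
\[
S_i=\sum_{j\ne i}(h_{ij}-\E h_{ij}),\qquad H_i=H-S_i,\qquad \Delta_i=\max H_i-H_i\ge0 .
\]
The function $\Delta_i$ depends only on the pairs that do not contain $i$.

\begin{lemma}\label{lem:key}
Let $\zeta_j$, $j\ne i$, be independent copies of $\zeta$, independent of the data. For every constant $A>0$, the variable
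\[
\sup_{\bde}\Big\{A\sum_{j\ne i}\zeta_j(\delta_j-\delta_i)-\Delta_i(\bde)\Big\}
\]
is small, with constants that also depend on $A$.
\end{lemma}

Lemma~\ref{lem:key} says that moving $\bde$ to fit one new row of noise is not worth the resulting loss in $H_i$. To prove it, we plant at each item $j$ a constant number of pairs whose noise is at least as large as $|\zeta_j|$. These pairs resemble many others, so they barely raise the maximum of $H_i$. By contraction, they raise it at least as much as the new row would, up to small terms.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{sec:pt} derives the theorems from the lemmas, and Section~\ref{sec:pl} proves the lemmas.

\section{Proof of All Theorems}\label{sec:pt}

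\noindent\textbf{Proof of Theorems \ref{thm:btl} and \ref{thm:gen}.}
Theorem~\ref{thm:btl} is the logistic case of Theorem~\ref{thm:gen}, so we prove the latter. Fix $b$ and $x$, and let $\widehat\bde$ be any maximizer of $H$ over $\Omega_b$.

\medskip\noindent\textbf{Step 1. Bounding the noise in each score.}
Let $\eta_i=\partial S_i/\partial\delta_i$, and let $\bde^0$ maximize $H_i$. The inequality $H(\widehat\bde)\ge H(\bde^0)$ reads $S_i(\widehat\bde)-\Delta_i(\widehat\bde)-S_i(\bde^0)\ge0$. Since $\Delta_i(\bde^0)=0$, it gives
\begin{equation}\label{eq:loo}
\pm\eta_i(\widehat\bde)\le|\eta_i(\bm 0)|+\sup\big\{\pm(\eta_i-\eta_i(\bm 0))+S_i-\Delta_i\big\}+\sup\{-S_i-\Delta_i\}.
\end{equation}
The first term is $|\sum_jX_{ij}\phi_{ij}'(0)|$, which is small by Lemma~\ref{lem:sums}. Each supremum has the form $\sup\{\sum_{j,l}(Y_{jl}-\E Y_{jl})-\Delta_i\}$, where the functions
\[
Y_{jl}(\bde)=a_{ij}^{(l)}t_l\,\rho_{jl}(\delta_i-\delta_j)
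\]
are independent of each other and of $\Delta_i$. Each $\rho_{jl}$ is a combination of $\phi_{ij}$, $K_{ij}$, $\phi_{ij}'-\phi_{ij}'(0)$ and $K_{ij}'$ with bounded random coefficients. It vanishes at zero and is $C$-Lipschitz by Lemma~\ref{lem:reg}. Rules (S) and (C) give
\[
\sum_{j,l}(Y_{jl}-\E Y_{jl})\preceq A\sum_j\Big(\sum_la_{ij}^{(l)}t_l\sigma_{jl}\Big)(\delta_j-\delta_i)
\]
for a constant $A$. Both suprema are therefore small by Lemma~\ref{lem:key}. Take a union bound over $i$ and the two signs in \eqref{eq:loo}. With probability at least $1-2e^{-3x}$, every maximizer satisfies $\max_i|\eta_i(\widehat\bde)|\le C\tau$.

\medskip\noindent\textbf{Step 2. Comparing the extreme coordinates.}
By \eqref{eq:H},
\[
\partial_iH(\bde)=\eta_i(\bde)-\frac Nm\sum_{j\ne i}K_{ij}'(\delta_i-\delta_j)-2G\lambda(\theta_i^\star+\delta_i).
\]
Suppose $\widehat\bde\ne\bm 0$, and let $i$ and $k$ index a largest and a smallest coordinate of $\widehat\bde$. A short move in the direction $\bm e_k-\bm e_i$ stays in $\Omega_b$, so $\partial_iH(\widehat\bde)\ge\partial_kH(\widehat\bde)$. By Lemma~\ref{lem:reg},
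\[
cN\osc(\widehat\bde)=\frac{cN}m\sum_j\big\{(\widehat\delta_i-\widehat\delta_j)+(\widehat\delta_j-\widehat\delta_k)\big\}\le\eta_i(\widehat\bde)-\eta_k(\widehat\bde)+2G\lambda\kappa .
\]
Also $G\lambda\le C_0\log m\le C_0\tau$. Hence there is a constant $C_1\ge1$ such that, with probability at least $1-2e^{-3x}$, every maximizer over $\Omega_b$ satisfies
\begin{equation}\label{eq:one}
\osc(\widehat\bde)\le C_1\big(\sqrt{x/N}+b^2\big).
\end{equation}

\medskip\noindent\textbf{Step 3. Halving the radius.}
Put $b_0=1/(4C_1)$ and $q_0=b_0/2$, and take $C_\star\ge4C_1$. For each $b\in\{b_0,b_0/2,\dots\}$ with $b\ge4C_1r$, apply \eqref{eq:one} with $x=Nb^2/(4C_1)^2\in[\log m,N]$. Its right side is then at most $b/2$. The failure probabilities sum to at most $2\sum_{k\ge0}m^{-3\cdot4^k}\le3m^{-3}$.

A maximizer over $\Omega_b$ that lies in $\Omega_{b/2}$ is also a maximizer there. Iterating, every maximizer over $\Omega_{b_0}$ lies in $\Omega_{C_\star r}$. Since
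\[
\bth^\star+\Omega_{C_\star r}\subset\mathcal C(q_0)\subset\bth^\star+\Omega_{b_0},
\]
the bound in (a) follows. In particular, $\widehat\bth$ is interior to $\mathcal C(q_0)$ within the hyperplane $\bm 1^T\bth=0$. For $\bth$ in this hyperplane, $\Lo_\lambda(\bth+u\bm 1)=\Lo_\lambda(\bth)+\lambda mu^2$. So $\widehat\bth$ is a local minimizer on $\mathbb R^m$.

\medskip\noindent\textbf{Step 4. Global optimality.}
For (b), it suffices that $\Lo_\lambda$ be strictly convex. If $F$ is logistic, this follows from \eqref{eq:H}, because $\phi$ is linear and each $K_e$ is convex. In general, the coefficient of the convex function $-\log F(\theta_j-\theta_k)$ in $G\Lo_\lambda$ is
\[
W_{jk}=V_{jk}F(\theta_{jk}^\star)+X_{jk},\qquad j\ne k .
\]
Its mean is at least $F(-\kappa)N/m$. The exponential moments in Lemma~\ref{lem:sums} give $\PP(W_{jk}<0)\le2e^{-cN/m}$. This is at most $m^{-5}$ when $N/m\ge C_\star\log m$ and $C_\star$ is large. A union bound completes the proof. \qed

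\medskip\noindent\textbf{Choosing the neighborhood from the data.}
A moment estimator, of the kind studied by \citet{wpy}, provides a center. Let $\mu_j(\bth)=\frac Nm\sum_{k\ne j}F(\theta_j-\theta_k)$. The $W_{jk}$ are observed, so we can choose $\widetilde\bth\in\bm\Theta$ to minimize $\max_j|\sum_{k\ne j}W_{jk}-\mu_j(\bth)|$. Lemma~\ref{lem:sums}, with $b=0$ and $x=\log m$, gives $\max_j|\mu_j(\widetilde\bth)-\mu_j(\bth^\star)|\le CNr$ with probability $1-O(m^{-3})$. Since $f\ge c$ on $[-\kappa,\kappa]$, comparing extreme coordinates as in Step 2 gives $\osc(\widetilde\bth-\bth^\star)\le Cr$. For $r\le c$, the set $\{\bth:\bm 1^T\bth=0,\ \|\bth-\widetilde\bth\|_\infty\le q_0/2\}$ then lies between $\mathcal C(C_\star r)$ and $\mathcal C(q_0)$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:low}.}
We use Assouad's method. Let $\alpha=cN^{-1/2}\le\kappa/2$. For $\bm v\in\{\pm1\}^{\lfloor m/2\rfloor}$, define $\bth^{\bm v}=\alpha(v_1,-v_1,v_2,-v_2,\dots)\in\bm\Theta$, with a final zero if $m$ is odd.

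Flipping $v_j$ affects at most $2m$ pairs. On each of them, $\PP(\widetilde y_e^{(l)}=1)$ changes by at most $Ct_l\alpha$ and stays in $[F(-\kappa),F(\kappa)]$. The KL divergence between the two data laws is thus at most $Cmp\sum_lt_l^2\alpha^2=CN\alpha^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The two risks $\E_{\bm v}|\widehat\theta_{2j}-\theta_{2j}^{\bm v}|$ therefore sum to at least $\alpha$.

Averaging over $\bm v$ and summing over $j$ gives $\max_{\bm v}\E_{\bm v}\|\widehat\bth-\bth^{\bm v}\|_1\ge m\alpha/6$. The result follows from $m^{-1}\|\cdot\|_1\le m^{-1/2}\|\cdot\|_2\le\|\cdot\|_\infty$. \qed

\section{Proof of All Lemmas}\label{sec:pl}

\noindent\textbf{Proof of Lemma \ref{lem:reg}.}
The function $g=f/F$ is positive and nonincreasing. Hence $g$, $f=gF$ and $\phi'(u)=g(u)+g(-u)$ are bounded above and away from zero on compact intervals. Since $f$ is even,
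\[
\phi(u)=\log g(-u)+\{-\log g(u)\}.
\]
Both terms are nondecreasing and their sum is locally Lipschitz, so each is locally Lipschitz. Thus $g$ and $\phi'$ are locally Lipschitz. The claims about $K_{jk}$ follow from $K_{jk}(0)=0$ and
$K_{jk}'(u)=\{F(\theta_{jk}^\star+u)-F(\theta_{jk}^\star)\}\phi_{jk}'(u)$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:rules}.}
The map $U\mapsto\{\sup(\psi+U)\}_+$ is convex, which gives (J). For (S), take independent copies $Y_e'$. By (J), $\sum(Y_e-\E Y_e)\preceq\sum(Y_e-Y_e')$. The right side has the law of $\sum\sigma_e(Y_e-Y_e')$, which is the average of two functions distributed as $2\sum\sigma_eY_e$. Convexity gives (S).

For (C), conditioning lets us replace one summand at a time, so consider a single pair $u,v$. Let $P=\sup(\psi+v)$ and $Q=\sup(\psi-v)$. For any $\bde,\bde'$, the numbers $y=\psi(\bde)+u(\bde)$ and $y'=\psi(\bde')-u(\bde')$ satisfy $\max\{y,y'\}\le\max\{P,Q\}$ and $y+y'\le P+Q$. Therefore
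\[
y_++y'_+=\max\{0,y,y',y+y'\}\le P_++Q_+ .
\]
Take the supremum over $\bde$ and $\bde'$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:sums}.}
For the first claim, use $\E(Z-a)_+\le\beta^{-1}e^{Cx-\beta a}$ with $a=(C+4)\tau$, noting that $\beta\tau\ge x\ge1/2$. Each $Y$ is a sum over $l$ of independent centered terms bounded by one, with total variance at most $pG=N/m$. The second claim follows from $e^y\le1+y+y^2$ for $|y|\le1$. For the last claim, rescale the coefficients into $[-1,1]$ and multiply the exponential moments. The mean of $b^2\sum_eV_e$ is at most $CNb^2\le C\tau$. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:key}.}
Throughout, $j$ and $k$ range over $[m]\setminus\{i\}$, and $e$ ranges over pairs of such items. Let $n$ be an odd constant, to be chosen in Step 4, and set
\[
d=\lfloor m/2\rfloor-1,\qquad M=\max\{1,\lfloor d/(600nx)\rfloor\}.
\]
Note that $1/M\le Cx/m$.

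\medskip\noindent\textbf{Step 1. Labeling pairs by the size of their noise.}
We have $|\E s_e^{(l)}|\le1-2F(-\kappa)$. So we may generate $s_e^{(l)}$ by copying a uniform sign $\sigma_e^{(l)}$ with probability $2F(-\kappa)$, and otherwise using an independent, suitably biased sign. Each $\zeta_e=\sum_la_e^{(l)}t_l\sigma_e^{(l)}$ has the law of $\zeta$.

Cut the law of $|\zeta|$ into $M$ increasing quantile blocks of mass $1/M$, splitting atoms by independent randomization. The \emph{label} of $e$ is the number of the block of $|\zeta_e|$. The \emph{record} of $e$ consists of its data, $\zeta_e$ and its label. Labels are uniform on $[M]$, and
\begin{equation}\label{eq:lab}
\E[X_e\mid\zeta_e,\text{label}]=F(-\kappa)\zeta_e,\qquad \E[X_e\mid\text{label}]=0 .
\end{equation}

Label the variables $\zeta_j$ in the same way. Let $\zeta_j^\circ=\zeta_j$ if its label is below $M$, and $\zeta_j^\circ=0$ otherwise. Put $R_j=|\zeta_j-\zeta_j^\circ|$. By Cauchy--Schwarz, $\beta\E R_j\le\sqrt{x/(mM)}\le Cx/m$. Hence
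\[
\E e^{\beta R_j}\le1+\beta\E R_j+2\E(\cosh\beta\zeta_j-1)\le e^{Cx/m},
\]
and $\sum_jR_j$ is small by Lemma~\ref{lem:sums}. If $M=1$, this proves the lemma, because $\Delta_i\ge0$. Assume from now on that $M\ge2$.

\medskip\noindent\textbf{Step 2. Planting.}
Arrange the $m-1$ items on a circle, and let $J_j$ be the $d$ items following $j$. The \emph{rows} $\{(j,k):k\in J_j\}$ are disjoint as sets of unordered pairs. Let $\gamma_j\in[M]$ be the label of $\zeta_j$ plus one, modulo $M$.

Independently for each $j$, choose distinct positions $k_{j1},\dots,k_{jn}\in J_j$ uniformly at random, and let $T_j$ be the set of pairs $(j,k_{j\nu})$. Redraw the records of these pairs independently, each from its own law conditioned on having label $\gamma_j$. Put $T=\bigcup_jT_j$, and use primes for quantities computed from the new collection of records. By construction, $|\zeta_e'|\ge|\zeta_j^\circ|$ for $e\in T_j$. We need two more properties.
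\begin{itemize}
\item[(P1)] Given the positions, the new records fall into $n+1$ layers: the unplanted pairs and, for each $\nu\in[n]$, the pairs $(j,k_{j\nu})$. Within a layer, the records are independent and have their original laws. This holds because the $\gamma_j$ are independent and uniform.
\item[(P2)] Given the new records, the $T_j$ are independent, and $T_j$ is uniform over the $n$-subsets of row $j$ whose new labels all agree. Given only the new labels, the $X_e'$ are independent and centered.
\end{itemize}
To verify (P2), note that given $T_j$, the new row has density $M^{n-1}\bm 1\{\text{the labels on }T_j\text{ agree}\}$ with respect to its original law. Bayes' rule gives the first statement. The density depends only on the labels, so \eqref{eq:lab} gives the second.

We also record a uniform bound. For deterministic weights $|\pi_e|\le C/m$, rules (S) and (C) give
\begin{equation}\label{eq:unif}
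\sup\sum_e\pi_eX_e\phi_e\preceq\frac Cm\sup_{\bde}\sum_{j<k}\sigma_{jk}X_{jk}(\delta_j-\delta_k)\le\frac Cm\sum_j\Big|\sum_{k\ne j}\sigma_{jk}X_{jk}\Big|,
\end{equation}
where $\sigma_{kj}=\sigma_{jk}$. The right side is small by Lemma~\ref{lem:sums}. By (P2), the bound also holds for $X'$, with weights that may depend on the new labels. Its right side is again small, since (P1) splits each inner sum into $n+1$ sums covered by Lemma~\ref{lem:sums}.

\medskip\noindent\textbf{Step 3. The planted noise gains little.}
We claim that
\[
Z=\sup\Big\{\sum_{e\in T}(X_e'-X_e)\phi_e-\Delta_i\Big\}
\]
is small. Let $\bde'$ be a maximizer of $H_i'$, chosen as a function of the new records. Using $0\le K_e\le Cb^2$ twice, and $\max H_i\ge H_i(\bde')$, we get
\begin{align*}
Z&\le\max H_i'-\max H_i+Cb^2\sum_{e\in T}V_e'\\
&\le\sum_{e\in T}X_e'\phi_e(\bde')-\sum_{e\in T}X_e\phi_e(\bde')+Cb^2\sum_{e\in T}(V_e+V_e').
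\end{align*}
The last term is small by Lemma~\ref{lem:sums} and (P1). Given $T$, the discarded records are independent of $\bde'$, so the middle term is small as well.

Write the first term as $\sum_jY_j$, where $Y_j=\sum_{e\in T_j}X_e'\phi_e(\bde')$. Its conditional mean given the new records is
\[
\Pi=\sum_e\pi_eX_e'\phi_e(\bde'),\qquad\pi_e=\PP(e\in T\mid\text{new records}).
\]
By (P2), the $Y_j$ are conditionally independent. Rules (S) and (C) give
\[
\sum_jY_j-\Pi\preceq2\sum_j\sigma_jY_j\preceq C\sum_{\nu=1}^n\sum_j\sigma_j|X'_{jk_{j\nu}}| .
\]
Each inner sum on the right has the law of $\sum_j\sigma_jX'_{jk_{j\nu}}$, which is small by (P1) and Lemma~\ref{lem:sums}.

It remains to treat $\Pi$. Let $D=d/M\ge600nx$, and let $D_{jh}$ be the number of pairs in row $j$ with new label $h$. This count differs by at most $n\le D/4$ from a binomial variable with mean $D$. By the Chernoff bound, the event $\mathcal E$ that all $D_{jh}$ lie in $[D/2,2D]$ satisfies
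\[
\PP(\mathcal E^c)\le2m^2e^{-D/48}\le2e^{-9x}.
\]
On $\mathcal E$, property (P2) shows that a pair $e$ in row $j$ with new label $h$ has
\[
\pi_e=\frac n{D_{jh}}\cdot\frac{\binom{D_{jh}}n}{\sum_{h'}\binom{D_{jh'}}n}\le\frac{2n}D\cdot\frac{8^n}M\le\frac Cm .
\]
Pairs in no row have $\pi_e=0$. Thus \eqref{eq:unif}, applied to $X'$ with weights $\pi_e\bm 1_{\mathcal E}$, shows that $\Pi\bm 1_{\mathcal E}$ is small. Finally, $\E\Pi^2\le C\E(\sum_{e\in T}|X_e'|)^2\le CmN$ by (P1). Cauchy--Schwarz gives
\[
\E|\Pi|\bm 1_{\mathcal E^c}\le C\sqrt{mN}\,e^{-9x/2}\le C\tau e^{-4x}.
\]
So $\Pi$ is small, and the claim follows.

\medskip\noindent\textbf{Step 4. The planted noise dominates the new row.}
Condition on the old records. Let $\sigma_{j\nu}$ be the sign of $\zeta'_{jk_{j\nu}}$, chosen by a fair coin if that variable is zero. These signs are independent and uniform. They are independent of the positions, of the $\zeta_j$ and their labels, and of the magnitudes $|\zeta_e'|$. Rule (J) with \eqref{eq:lab}, and then rule (C) with $\phi_{jk}'\ge c$ and $|\zeta_e'|\ge|\zeta_j^\circ|$, give
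\begin{align*}
\sum_{e\in T}(X_e'-X_e)\phi_e
&\succeq F(-\kappa)\sum_{e\in T}\zeta_e'\phi_e-\sum_{e\in T}X_e\phi_e\\
&\succeq\alpha\sum_{j,\nu}\sigma_{j\nu}|\zeta_j^\circ|(\delta_j-\delta_{k_{j\nu}})-\sum_{e\in T}X_e\phi_e
\end{align*}
for every $0\le\alpha\le c_1$, where $c_1$ depends only on $F$ and $\kappa$.

Since $\E|\sum_{\nu=1}^n\sigma_{j\nu}|\to\infty$ as $n\to\infty$, we can fix an odd $n$ and $\alpha\le c_1$ with $\alpha\E|\sum_\nu\sigma_{j\nu}|=A$. Put $\sigma_j=\operatorname{sign}(\sum_\nu\sigma_{j\nu})$ and $\bar\delta_j=d^{-1}\sum_{k\in J_j}\delta_k$. Apply (J) again, holding only the $\sigma_j$ and the $|\zeta_j^\circ|$ fixed. This averages over the positions and yields
\[
\sum_{e\in T}(X_e'-X_e)\phi_e\succeq A\sum_j\sigma_j|\zeta_j^\circ|(\delta_j-\bar\delta_j)-\frac nd\sum_{e\text{ in a row}}X_e\phi_e .
\]
The variables $\sigma_j|\zeta_j^\circ|$ have the same joint law as the $\zeta_j^\circ$. Step 3 and \eqref{eq:unif} therefore show that
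\[
\sup_{\bde}\Big\{A\sum_j\zeta_j^\circ(\delta_j-\bar\delta_j)-\Delta_i(\bde)\Big\}
\]
is small. Finally, for every $\bde\in\Omega_b$,
\[
\sum_j\zeta_j(\delta_j-\delta_i)-\sum_j\zeta_j^\circ(\delta_j-\bar\delta_j)\le\sum_jR_j+\frac1d\sum_k\Big|\sum_{j:\,k\in J_j}\zeta_j\Big| .
\]
The right side is small by Step 1 and Lemma~\ref{lem:sums}. This proves the lemma. \qed

\end{document}
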